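# Constant-Factor Similarity Search over All Subtables with $N^{1+\delta}$ Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

A square table with $N$ cells has $\Theta(N^2)$ rectangular subtables, of $N$ different shapes. Sketches make it cheap to compare two given subtables. They do not tell us which subtable resembles a given one, and building a nearest neighbor index for each shape takes quadratic time.

We show that one index can serve all shapes. Fix $0<p\le2$ and $\delta>0$, and let the entries be polynomially bounded integers. After randomized preprocessing in time $O(N^{1+\delta})$, we find a constant-factor approximate $L_p$ nearest neighbor of any subtable, among those of its shape, in time $O(N^\delta)$. The constant depends only on $p$ and $\delta$, and it is large. In total time $O(N^{1+\delta})$ we also find an approximately closest pair and an approximately most isolated subtable for every shape at once. The main tool is a counting theorem: in any table, few rectangles owe their rarity to both of their ends.

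## 1. Introduction

Consider a table of call volumes, with a row for each station and a column for each time interval. An analyst notices unusual activity at some neighboring stations over a few hours, and asks where else something like it has happened. The number of stations and the duration are dictated by the event, so they are not known when the table is stored.

Cormode, Indyk, Koudas and Muthukrishnan [5] proposed mining such tables for similar regions under the $L_p$ distances, $0<p\le2$. For an $n\times n$ table with $N=n^2$ cells, they showed that nearly linear preprocessing allows any two subtables of equal shape to be compared, within a constant factor, in logarithmic time. A search for a similar region still makes up to $N$ such comparisons. Two obstacles stand in the way of making fewer.

First, *there are too many shapes.* Indexing each of the $N$ shapes separately costs $\Omega(N^2)$. Rounding a query to a standard shape is unsafe, since one discarded row may account for the entire distance.

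Second, *searches do not compose as distances do.* In [5] a rectangle is covered by four overlapping blocks with power-of-two sides, whose sketches are added. In a search, each block may have a huge number of near matches, and we need four of them in the correct relative positions.

We overcome both obstacles. Throughout, entries are polynomially bounded integers, and subtables at different positions count as different even if they overlap. Our contributions are the following.

1. For fixed $0<p\le2$ and $0<\delta\le1/2$, we build a randomized index in time $O(N^{1+\delta})$. Given the coordinates of any subtable, it returns $h$ approximate nearest neighbors of the same shape in time $O(hN^\delta)$. The approximation factor is $2^{O(\delta^{-2}\log(1/\delta))}$. Queries may also come from a new table, chosen independently of the index's randomness, once that table has been sketched in nearly linear time (Theorem 9).

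2. For the same $p$ and $\delta$, we find an approximately closest pair and an approximately most isolated subtable for all shapes, in total time $O(N^{1+\delta})$. The factor has the same form (Theorem 10).

3. For every $0<p\le\infty$ and fixed $k\ge2$, there is a list of $N^{1+2/k}\log^{O(1)}N$ pairs of rectangles that supplies an approximate nearest neighbor for every subtable. Here the factor is only $(16k)^{\max(1,1/p)}$, but we do not claim a fast construction (Theorem 11).

The idea is to trim a query for as long as it remains rare, meaning that it has few near matches. Trimming makes its side lengths progressively rounder. If it gets stuck, then a thin margin at each of two opposite ends is essential to the query's rarity, and the same holds for all of its near matches. At relative precision $\theta$ there are about $\theta^{-2}$ shapes, but only about a $\theta^2$ fraction of the rectangles can get stuck. So we can index all of those in advance. Rarity itself is tested by a coarser index of the same kind.

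## 2. Related Work

We use stable sketches [10], computed for all subtables as in [5], and locality-sensitive hashing [6, 11]. Distance oracles for substrings [4], like the sketches of [5], compare two specified objects and do not search.

The closest work on approximate search is by Andoni and Indyk [1], who index a string for near neighbor queries of unknown length. The prefixes of a string are nested, whereas the rectangles with a given corner are not. Applying a one-dimensional index separately for each height takes $\Omega(N^{3/2})$ space.

Rectangles are difficult even for exact search. Giancarlo gave a linear-size index for square patterns [9], and a lower bound for a class of suffix-tree-like indexes for rectangular ones [8]. Gawrychowski and Górkiewicz [7] obtained an exact index of size $O(N\log N)$ for rectangles, with query time essentially linear in the sizes of the pattern and the output. Our index tolerates noise, and its query time on a sketched table does not grow with the rectangle. We know of no earlier constant-factor index for all shapes with $N^{1+\delta}$ space and $N^\delta$ query time.

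For time series, the nearest neighbor distances of all windows form the matrix profile [16], whose extremes are called motifs and discords. Finding them for many window lengths is studied in [13, 14]. Section 6 gives a worst-case approximation guarantee for the two-dimensional analogue, with unnormalized distances.

Several ideas in the proofs come from elsewhere. Lemma 2 combines ball growing [3] with the bunches of Thorup and Zwick [15]. Theorem 4 is a noise-tolerant relative of the bound on the sum of irreducible longest-common-prefix values [12]. Hierarchies of density thresholds, paid for by a large constant factor, also appear in algorithms for edit distance [2].

## 3. Sketches and Keys

### 3.1. Preliminaries

The data table $Z$ is $n\times n$, and $N=n^2$. The query table $Q$ has $M$ cells and at most $n$ rows and columns. It is fixed independently of our random choices. Entries of both tables are integers of magnitude $N^{O(1)}$. A *subtable* is given by an interval of rows and an interval of columns. A *pattern* is a subtable of $Z$ or of $Q$, so there are $O(N^2)$ patterns. We charge unit time for real arithmetic, rounding, and drawing a stable or uniform variable.

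For patterns of equal shape, put
$$d(X,Y)=\|X-Y\|_p^{\bar p},\qquad \bar p=\min(p,1).$$
This distance satisfies the triangle inequality and does not increase when we pass to corresponding parts. On a union of two parts it is at most the sum of its values on them. Its nonzero values lie in $[1,d_{\max}]$, where $d_{\max}=N^{O(1)}$.

Let $\operatorname{cnt}(X,\rho)$ be the number of subtables $Y$ of $Z$ that have the shape of $X$ and satisfy $d(X,Y)\le\rho$. Then
$$\operatorname{cnt}(X',\rho)\ge\operatorname{cnt}(X,\rho)\quad\text{for every subtable }X'\text{ of }X,\tag{1}$$
$$\operatorname{cnt}(Y,\rho+d(X,Y))\ge\operatorname{cnt}(X,\rho).\tag{2}$$

Fix an integer $k\ge2$, and let $\Delta$ be the least power of two with $\Delta^k\ge N$. The notation $\tilde O$ hides powers of $\log N$ and factors depending only on $p$ and $k$. We assume $N$ is sufficiently large. "With high probability" means with failure probability $O(N^{-10})$. We use $\tilde O(N)$ such events, so they all hold with probability at least $1-1/N$.

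### 3.2. Keys

The following standard construction is our only use of the assumption $p\le2$.

**Lemma 1** *Fix $0<p\le2$. There is $C=O(k^2)$, with $C\ge8k$, for which the following holds. After preprocessing $Z$ in time $\tilde O(N)$ and $Q$ in time $\tilde O(M)$, we can compute a set of keys for any pattern and any radius $\rho>0$ in time $\tilde O(\Delta)$. Write $X\approx_\rho Y$ if $X$ and $Y$ share a key. Patterns of different shapes share none. For each $\rho$, with high probability, all pairs of equal shape satisfy*
$$d(X,Y)\le\rho\ \Longrightarrow\ X\approx_\rho Y\ \Longrightarrow\ d(X,Y)\le C\rho .$$

**Proof:** For each shape with power-of-two sides, draw four matrices of independent standard symmetric $p$-stable variables. Use the Fast Fourier Transform to find their dot products with all patterns of that shape. An $a\times b$ pattern $X$ is covered by its four corner blocks of shape $2^{\lfloor\log_2a\rfloor}\times2^{\lfloor\log_2b\rfloor}$. Let $\sigma(X)$ be the sum of the four dot products, using a different matrix for each corner. This is the compound sketch of [5]. The difference $\sigma(X)-\sigma(Y)$ is distributed as $D\xi$, where $\xi$ is standard $p$-stable and
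$$\|X-Y\|_p\le D\le4^{1/p}\|X-Y\|_p .$$

Put $w=(C\rho)^{1/\bar p}$, and hash $X$ to $\lfloor\sigma(X)/w+U\rfloor$, with $U$ uniform in $[0,1)$. Two hashes differ with probability $\mathbb E\min(1,D|\xi|/w)$. If $d(X,Y)>C\rho$, this is at least $2\gamma:=\mathbb E\min(1,|\xi|)$. If $d(X,Y)\le\rho$, it is at most $(4/C)^{1/2}\,\mathbb E|\xi|^{\bar p/2}$, and this moment is finite.

Choose $g=\Theta(\log N)$ with $(1-\gamma)^g\le N^{-20}$, and put $\eta=\ln N/(2gk)=\Theta(1/k)$. Choose $C=O(k^2)$ so that the second probability is at most $\eta/2$. Take $O(k\log N)$ independent hashes. By Chernoff bounds, with high probability every far pair differs in at least a $\gamma$ fraction of them, and every near pair in at most an $\eta$ fraction.

A key consists of a serial number, the shape, and the values of $g$ of these hashes. For each serial number, the $g$ hashes are chosen once, at random with replacement. A far pair agrees on a given key with probability at most $N^{-20}$. A near pair agrees with probability at least $(1-\eta)^g\ge e^{-2\eta g}\ge1/\Delta$. Taking $O(\Delta\log N)$ keys and a union bound completes the proof. $\square$

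## 4. Witnesses: Counting and Computation

Fix a height $a$. An *anchor* $z$ consists of $a$ consecutive rows of $Z$ and one column. There are at most $N$ anchors. For $s,t\ge0$, the *window* $(s,t)$ at $z$ occupies those rows, and extends $s$ columns to the left and $t$ columns to the right of the anchor column.

Let $\lambda_s(y,z)$ be the distance between the windows $(s,0)$ at $y$ and at $z$. Let $\lambda'_t(y,z)$ be the distance between their windows $(0,t)$. For these two definitions, cells outside $Z$ hold a special symbol, at distance zero from itself and infinite distance from every number. Then $\lambda_s$ and $\lambda'_t$ are pseudometrics, possibly infinite, and are nondecreasing in $s,t\in\{0,\dots,n\}$.

### 4.1. The Counting Theorem

We first give each anchor a short list of representatives that works for all lengths.

**Lemma 2** *For any $\rho>0$, each anchor $y$ can be assigned a set $G(y)$ of $\tilde O(\Delta)$ anchors with the following property. For every $z$ and $s$ there is an anchor $v$ such that*
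$$\lambda_s(y,z)\le\rho\ \Longrightarrow\ v\in G(y)\ \text{ and }\ \lambda_s(y,v)\le2k\rho .$$
*There are likewise sets $G'(y)$ for the pseudometrics $\lambda'_t$.*

**Proof:** Consider the balls $\Gamma_s(y,j)=\{v:\lambda_s(y,v)\le j\rho\}$ for integers $0\le j\le2k$. For each integer $0\le e\le\log_2N$, form $V_e$ by sampling anchors at rate $\min(1,\Theta(2^{-e}\log N))$. By Chernoff bounds we can fix these samples so that every ball of size at least $2^e$ meets $V_e$, and every ball of size at most $2^{e+1}\Delta$ contains $O(\Delta\log N)$ members of $V_e$.

Let $G(y)$ be the union of $V_e\cap\Gamma_s(y,j)$ over all $e,j,s$ with $|\Gamma_s(y,j)|\le2^{e+1}\Delta$. For fixed $e$ and $j$ these balls are nested, so $|G(y)|=\tilde O(\Delta)$.

Now fix $z$ and $s$. Ball sizes lie between $1$ and $\Delta^k$, so some $0\le j<k$ satisfies $|\Gamma_s(z,2j+2)|\le\Delta|\Gamma_s(z,2j)|$. Choose $e$ with $2^e\le|\Gamma_s(z,2j)|<2^{e+1}$, and take $v\in V_e\cap\Gamma_s(z,2j)$. If $\lambda_s(y,z)\le\rho$, then
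$$v\in\Gamma_s(y,2j+1)\subseteq\Gamma_s(z,2j+2).$$
The last ball has size at most $2^{e+1}\Delta$, so $v\in G(y)$. $\square$

**Definition 3** *Let $\rho>0$, and let $u\ge1$ be an integer. A* $(\rho,u)$-chain *at $z$ is a sequence of windows $W_e=(s_e,t_e)$ at $z$, all inside $Z$, with $s_1<s_2<\cdots$ and $t_1>t_2>\cdots$, such that*
$$\operatorname{cnt}(W_e,8k\rho)\le u\qquad\text{and}\qquad\operatorname{cnt}(W_e\cap W_{e+1},\rho)\ge3u-1$$
*for every window and every consecutive pair, respectively.*

A single anchor can have a long chain. The average anchor cannot.

**Theorem 4** *Fix $a$, $\rho$ and $u$, and choose any $(\rho,u)$-chain at each anchor. The total length of these chains is $\tilde O(N\Delta^2)$.*

**Proof:** Put $R=2k\rho$, and let $g=\tilde O(\Delta)$ bound the sizes of the sets in Lemma 2. A *link* $(z,e)$ is a consecutive pair $W_e,W_{e+1}$ in the chain at $z$. It suffices to count links.

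The intersection of a link's two windows is $(s_e,t_{e+1})$. Let $U$ be the set of anchors whose window $(s_e,t_{e+1})$ is within distance $\rho$ of the one at $z$. Then $z\in U$ and $|U|\ge3u-1$. Lemma 2 gives anchors $v,w$ such that every $y\in U$ satisfies
$$v\in G(y),\quad w\in G'(y),\quad\lambda_{s_e}(y,v)\le R,\quad\lambda'_{t_{e+1}}(y,w)\le R.\tag{3}$$
Call the link *ordinary* if
$$\lambda_{s_{e+1}}(z,v)\le R\quad\text{and}\quad\lambda'_{t_e}(z,w)\le R.\tag{4}$$

For fixed $z$ and $v\in G(z)$, the sequence $\lambda_{s_e}(z,v)$ crosses $R$ at most once. The same holds on the right for each $w\in G'(z)$. Hence at most $2gN$ links are not ordinary.

*Each ordinary link charges at least $u$ triples.* Suppose $y\in U$ has $\lambda_{s_{e+1}}(y,v)\le R$. By (4), its window $(s_{e+1},t_{e+1})$ is within $2R+\rho\le8k\rho$ of $W_{e+1}$. So there are at most $u$ such anchors. Using $W_e$ in the same way, at most $u$ anchors $y\in U$ have $\lambda'_{t_e}(y,w)\le R$. Both groups contain $z$. This leaves at least $u$ anchors $y\in U$ with
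$$\lambda_{s_{e+1}}(y,v)>R\quad\text{and}\quad\lambda'_{t_e}(y,w)>R.\tag{5}$$
The link charges $(y,v,w)$ for each of them. By (3), at most $Ng^2$ different triples are ever charged.

*Each triple is charged at most $u$ times.* Fix a charged triple $(y,v,w)$. Let $s^*$ be the largest $s$ with $\lambda_s(y,v)\le R$, and let $t^*$ be the largest $t$ with $\lambda'_t(y,w)\le R$. By (3) and (5), every link charging the triple satisfies
$$s_e\le s^*<s_{e+1},\qquad t_{e+1}\le t^*<t_e .$$
In particular, these links belong to different anchors.

Choose the one with the smallest $s_{e+1}$. Call its anchor $z^\circ$ and its second window $W^\circ=(s^\circ,t^\circ)$. Every link $(z,e)$ charging the triple has $s_{e+1}\ge s^\circ$ and $t_e>t^*\ge t^\circ$. So (4) gives
$$\lambda_{s^\circ}(z,v)\le R,\qquad\lambda'_{t^\circ}(z,w)\le R.$$
These inequalities hold for $z^\circ$ as well. Hence the window $(s^\circ,t^\circ)$ at $z$ is within $4R=8k\rho$ of $W^\circ$. By Definition 3, at most $u$ anchors have this property.

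It follows that there are at most $Ng^2$ ordinary links. $\square$

### 4.2. Computing Witnesses

Theorem 4 lets us trace the boundary between frequent and infrequent windows, even with tests that are unreliable near that boundary.

**Lemma 5** *Let $\mathcal F_0\supseteq\mathcal F_1\supseteq\mathcal F_2\supseteq\mathcal F_3$ be families of subtables of $Z$, each closed under taking subtables. Assume the following.*

*(a) A fixed test $T$ accepts all of $\mathcal F_1$ and nothing outside $\mathcal F_0$. A fixed test $T'$ accepts all of $\mathcal F_3$ and nothing outside $\mathcal F_2$.*

*(b) There is a list of at most $k$ pairs $(\rho,u)$ such that each $X\in\mathcal F_2$ has $\operatorname{cnt}(X,\rho)\ge3u-1$ for some pair, and each $X\notin\mathcal F_1$ has $\operatorname{cnt}(X,8k\rho)\le u$ for every pair.*

*For any height $a$ and integer $1\le B\le n$, we can then, with high probability, compute $\tilde O(N\Delta^2/B)$ subtables of height $a$, called* witnesses, *using $\tilde O(N\Delta^2/B)$ tests and other operations. No witness is in $\mathcal F_3$. Every subtable outside $\mathcal F_0$ with height $a$ and width at least $B$ contains a witness.*

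**Proof:** At an anchor $z$, let $s_{\max},t_{\max}$ be the largest extents that fit in $Z$. Start with $t=t_{\max}$, and repeat the following steps.

1. If $T$ accepts $(s_{\max},t)$, stop.
2. Find $s$ such that $T$ rejects $(s,t)$, and either $s=0$ or $T$ accepts $(s-1,t)$.
3. Find $t'\le t$ such that $T'$ rejects $(s,t')$, and either $t'=0$ or $T'$ accepts $(s,t'-1)$.
4. Output the witness $(s,t')$. Stop if $t'=0$, and otherwise set $t=t'-1$.

Binary search carries out steps 2 and 3 even if the tests are not monotone, since it only needs one accepted and one rejected endpoint. In step 3, the window $(s,t)$ lies outside $\mathcal F_1$, so $T'$ does reject it.

Witnesses are rejected by $T'$, so they lie outside $\mathcal F_3$. Consider a window at $z$ outside $\mathcal F_0$. It is contained in no window accepted by $T$. By step 1, its right extent therefore lies in $[t',t]$ for some iteration. By step 2, its left extent is at least that iteration's $s$. So it contains that iteration's witness.

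Let $W_e=(s_e,t_e)$ be the window found in step 2 of iteration $e$. We have $W_e\notin\mathcal F_1$, $t_{e+1}<t_e$, and $(s_e,t_{e+1})\in\mathcal F_2$. Since $\mathcal F_1$ is closed under taking subtables, $s_{e+1}>s_e$.

Label each $W_e$ except the last with a pair from (b) that certifies $(s_e,t_{e+1})\in\mathcal F_2$. For $f>e$ we have $W_e\cap W_f\subseteq W_e\cap W_{e+1}$. By (1), the windows with label $(\rho,u)$ therefore form a $(\rho,u)$-chain. By Theorem 4, running the procedure at every anchor would take $\tilde O(N\Delta^2)$ tests.

We run it only at anchors whose column lies in one random residue class modulo $B$. Every subtable of width at least $B$ contains such a column, and the expected cost falls by a factor of $B$. If the cost exceeds twice this bound, we restart with a new class. With high probability $O(\log N)$ attempts suffice. $\square$

## 5. The Index

### 5.1. Common and Rare Patterns

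Fix a base radius $r>0$. Put $E=12k+1$, and for integers $i,m\ge0$ define
$$\rho_{i,m}=rC^{Ei-m},\qquad\tau_{i,m}=4^m\Delta^i .$$

**Definition 6** *A pattern $X$ is* $(i,m)$-common *if $\operatorname{cnt}(X,\rho_{j,m})\ge\tau_{j,m}$ for some $j\ge i$. Otherwise it is* $(i,m)$-rare. *An* $(i,m)$-test *accepts every $(i,m+1)$-common pattern and rejects every $(i,m)$-rare pattern.*

Increasing $i$ or $m$ makes it harder to be common. By (1), subtables of a common pattern are common. Only $j\le k$ matters in the definition, since $\tau_{j,m}>N$ otherwise.

Commonness also survives small perturbations. If $d(X,Y)\le\rho_{i,m}$ and $1\le\mu\le m+E$, then
$$X\text{ is }(i+1,\mu)\text{-common}\ \Longrightarrow\ Y\text{ is }(i+1,\mu-1)\text{-common}.\tag{6}$$
Indeed, for $j\ge i+1$ we have $\rho_{i,m}=\rho_{i+1,m+E}\le\rho_{j,\mu}$ and $2\rho_{j,\mu}\le\rho_{j,\mu-1}$, so (2) applies.

### 5.2. Trimming a Pattern to Its Core

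**Lemma 7** *Suppose we have $(i+1,\mu)$-tests for $m\le\mu\le m+E$, each taking time $\tilde O(\Delta^2)$. With high probability, in time $\tilde O(N\Delta^5)$ we can compute a set $\mathcal R$ of $\tilde O(N\Delta^4)$ subtables of $Z$ with the following property. Given an $(i+1,m+1)$-rare pattern $X$, at most $4k$ tests find a subtable $X'$ of $X$, its* core, *such that*

*(a) every subtable of $Z$ within distance $\rho_{i,m}$ of $X'$ belongs to $\mathcal R$;*

*(b) $\operatorname{cnt}(X',\rho_{i,m})<4^E\Delta\,\tau_{i,m}$.*

**Proof:** In this proof we omit the first index, $i+1$, from "common", "rare" and "test".

*Finding the core.* Let the height of $X$ lie in $[A,2A)$ and its width in $[B,2B)$, where $A$ and $B$ are powers of two. Put
$$\alpha_\ell=\max(1,A/\Delta^\ell),\qquad\beta_\ell=\max(1,B/\Delta^\ell).$$
We perform rounds $\ell=k,k-1,\dots,1$. At the start of round $\ell$, the current height is a multiple of $\alpha_\ell$ and the current width is a multiple of $\beta_\ell$. This holds initially, since $\alpha_k=\beta_k=1$. We also maintain that the current pattern is $\mu$-rare, starting with $\mu=m+1$.

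Each round has a horizontal step followed by a vertical step. In the horizontal step, let $x$ be the width modulo $\beta_{\ell-1}$. Form two *trims*, one by deleting the $x$ leftmost columns and one by deleting the $x$ rightmost columns. Apply the $(\mu+5)$-test to both.

- If a trim is rejected, it is $(\mu+6)$-rare. Continue with that trim, and increase $\mu$ by $6$. This case always occurs when $x=0$.
- If both are accepted, stop. The current pattern is the core.

The vertical step does the same with rows and $\alpha_{\ell-1}$. If we never stop, the final pattern is the core.

The height and width stay in $[A,2A)$ and $[B,2B)$, because $\alpha_{\ell-1}$ divides $A$ and $\beta_{\ell-1}$ divides $B$. There are at most $2k$ steps, so the core is $(m+E)$-rare. Taking $j=i+1$ in Definition 6 gives (b).

*Constructing $\mathcal R$.* If we never stop, the core has shape $A\times B$. We cover this case by putting all $\tilde O(N)$ subtables with power-of-two sides into $\mathcal R$.

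Suppose instead that we stop at the horizontal step of round $\ell$. The value of $\mu$ is determined by $\ell$, and $\mu+5\le m+E$. Also $1\le x<\beta_{\ell-1}$, so $\beta_{\ell-1}=B/\Delta^{\ell-1}\ge2$. The core $X'$ is $\mu$-rare, and both of its trims are $(\mu+5)$-common.

Let $Y$ be a subtable of $Z$ within distance $\rho_{i,m}$ of $X'$. By (6), $Y$ is $(\mu+1)$-rare, and both of its corresponding trims are $(\mu+4)$-common.

Apply Lemma 5 to the height of $Y$ and the width bound $B$, with $\mathcal F_f$ the family of $(\mu+1+f)$-common subtables for $f=0,1,2,3$. The $(\mu+1)$-test and the $(\mu+3)$-test satisfy its assumption (a). Since $C\ge8k$, the pairs $(\rho_{j,\mu+3},\tau_{j,\mu+2})$ for $i<j\le k$ satisfy its assumption (b).

Since $Y\notin\mathcal F_0$, it contains a witness. Both trims of $Y$ are in $\mathcal F_3$, so neither contains that witness. Hence *each end of $Y$ is fewer than $\beta_{\ell-1}$ columns from the corresponding end of the witness.*

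We therefore do the following for every $A,B,\ell$ with $\beta_{\ell-1}\ge2$. Compute witnesses for every feasible height in $[A,2A)$ that is a multiple of $\alpha_\ell$. For each witness, add to $\mathcal R$ every extension by fewer than $\beta_{\ell-1}$ columns on each side whose width is a multiple of $\beta_\ell$. These extensions include every $Y$ as above.

There are at most $\Delta^\ell$ heights. A witness has at most $\beta_{\ell-1}$ choices of left end, and then at most $\beta_{\ell-1}/\beta_\ell\le\Delta$ choices of right end. The number of subtables added is thus at most
$$\Delta^\ell\cdot\tilde O\!\left(\frac{N\Delta^2}{B}\right)\cdot\frac{B}{\Delta^{\ell-1}}\cdot\Delta=\tilde O(N\Delta^4).$$
Since $\Delta^\ell\le\Delta B$, computing the witnesses takes $\tilde O(N\Delta^3)$ tests, and so time $\tilde O(N\Delta^5)$.

At the vertical step of round $\ell$, the height and width are again multiples of $\alpha_\ell$ and $\beta_\ell$. The transposed construction, with that step's value of $\mu$, covers a stop there. There are $O(k\log^2N)$ choices of $A$, $B$ and step in all. $\square$

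### 5.3. Sampling and Testing

We now use cores to construct the tests that Lemma 7 assumes.

**Lemma 8** *With high probability, in time $\tilde O(N\Delta^5)$ we can construct the following for all $0\le i\le k$ and $0\le m\le Ei$.*

*(a) A sampler. Each $(i+1,m+1)$-rare pattern $X$ has a set $S(X)$ of subtables of $Z$ that includes all those within distance $\rho_{i,m+1}$ of $X$, and only ones within distance $\rho_{i,m}$. Given $X$ and a power of two $q\in[1/\tau_{i,m},1]$, the sampler returns a random sample of $S(X)$ at rate $q$, in time $\tilde O(q\,\tau_{i,m}\Delta^2)$.*

*(b) An $(i,m)$-test taking time $\tilde O(\Delta^2)$.*

*All random choices are made during construction.*

**Proof:** We use downward induction on $i$. At level $k+1$ nothing is common, so the tests reject everything. Suppose level $i+1$ has been built. Fix $m$, and compute $\mathcal R$ by Lemma 7. Write $\approx$ for the relation of Lemma 1 at radius $\rho_{i,m+1}=\rho_{i,m}/C$.

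*The sampler.* For each of the $\tilde O(1)$ rates $q$, keep each member of $\mathcal R$ independently with probability $q$. Store the kept members in a sorted dictionary under all their keys. This takes time $\tilde O(N\Delta^5)$.

Let $X'$ be the core of $X$. For a subtable $Y$ of $Z$ with the shape of $X$, let $Y'$ be the part of $Y$ corresponding to $X'$. Define
$$S(X)=\{Y:\ Y\approx X\text{ and }Y'\approx X'\}.$$
Lemma 1 gives the two stated inclusions. The map $Y\mapsto Y'$ is injective, and by Lemma 7(a) it sends $S(X)$ into $\mathcal R$.

To sample, look up the keys of $X'$ in the dictionary of rate $q$. Extend each retrieved $Y'$ to $Y$, and return $Y$ if it fits inside $Z$ and $Y\approx X$. The keys, the core and $S(X)$ do not depend on which members of $\mathcal R$ were kept. So each member of $S(X)$ is returned independently with probability $q$.

By Lemma 7(b) and a Chernoff bound, with high probability every lookup retrieves $\tilde O(q\,\tau_{i,m}\Delta)$ distinct subtables. Each costs $\tilde O(\Delta)$ time, including its repetitions under different keys.

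*The test.* Run the $(i+1,m)$-test, and accept if it accepts. Otherwise $X$ is $(i+1,m+1)$-rare, so the sampler applies. Use the smallest available rate $q\ge\min(1,K\log N/\tau_{i,m})$, where $K$ is a large constant. Accept if at least $2q\tau_{i,m}$ subtables are returned. With high probability, for all patterns, this step accepts when $|S(X)|\ge4\tau_{i,m}$ and rejects when $|S(X)|<\tau_{i,m}$.

If $X$ is $(i,m)$-rare, the first test rejects and $|S(X)|<\tau_{i,m}$, so we reject. Suppose $X$ is $(i,m+1)$-common and the first test rejects. Then Definition 6 must hold with $j=i$. So $|S(X)|\ge\tau_{i,m+1}=4\tau_{i,m}$, and we accept.

A test makes at most $4k+1$ calls to level $i+1$ and does $\tilde O(\Delta^2)$ other work. The recursion has depth at most $k+1$, so its total time is $\tilde O(\Delta^2)$. $\square$

### 5.4. Answering Queries

**Theorem 9** *Fix $0<p\le2$ and $0<\delta\le1/2$. There is a constant $c=2^{O(\delta^{-2}\log(1/\delta))}$, with the implied constant depending on $p$, for which the following holds.*

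*An $n\times n$ table $Z$ of polynomially bounded integers can be indexed in time and space $O(N^{1+\delta})$. A query table $Q$ as in Section 3.1 can afterwards be prepared in time $\tilde O(M)$. A query specifies a subtable $X$ of $Z$ or $Q$, and an integer $h\ge1$ not exceeding the number of subtables of $Z$ of that shape. Let $D$ be the $L_p$ distance from $X$ to the $h$th nearest of them.*

*In time $O(hN^\delta)$ the index returns a number $\hat D\in[D,cD]$, and $h$ distinct subtables of $Z$ within $L_p$ distance $\hat D$ of $X$. With probability at least $1-1/N$, this holds for all $X$ and $h$ simultaneously.*

**Proof:** Take $k=\lceil6/\delta\rceil$. We work with the distance $d$ until the last line. Build the structure of Lemma 8 for every power of two $r$, from the largest with $rC^{Ek}<1$ to the smallest with $r\ge Cd_{\max}$. There are $\tilde O(1)$ such values, so the total time is $\tilde O(N\Delta^5)=O(N^{1+\delta})$.

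For each $r$, let $i$ be the largest level whose $(i,0)$-test accepts $X$, or let $i=0$ if there is none. The $(i+1,0)$-test rejects, so $X$ is $(i+1,1)$-rare. Run the $(i,0)$ sampler at the smallest available rate
$$q\ge\min(1,Kh\log N/\Delta^i).$$
This takes time $\tilde O(h\Delta^2)=O(hN^\delta)$. Everything returned is within distance $\rho_{i,0}\le rC^{Ek}$ of $X$.

We claim that at least $h$ subtables are returned whenever $D\le r/C$. If $q=1$, the sampler returns everything within distance $\rho_{i,1}\ge r/C$, and the claim follows. If $q<1$, then $i\ge1$ and the $(i,0)$-test accepted in its sampling step. Hence $|S(X)|\ge\Delta^i$. The sample has expected size at least $Kh\log N$, and so with high probability it has size at least $h$ for all queries.

Use the smallest $r$ that returns at least $h$ subtables. Put $\hat D=rC^{Ek}$, or $\hat D=0$ if this value is less than $1$. Distances below $1$ are zero, so the returned subtables are within $\hat D$, and hence $D\le\hat D$.

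If $D=0$, the first value of $r$ succeeds and $\hat D=0$. Otherwise the value in $[CD,2CD)$ succeeds, so $\hat D\le c_0D$, where
$$c_0=2C^{Ek+1}=k^{O(k^2)}.$$
Raising all distances to the power $1/\bar p$ gives the theorem, with $c=c_0^{1/\bar p}$. $\square$

When $X$ lies in $Z$ it is its own nearest neighbor, so we take $h=2$ to obtain another subtable. If $h$ exact copies of $X$ exist, the index returns exact copies.

## 6. Mining All Shapes at Once

For a subtable $X$ of $Z$, let $\nu(X)$ be its distance $d$ to the nearest other subtable of the same shape, with $\nu(Z)=\infty$. By (1), passing to a subtable cannot increase $\nu$. Within a shape, the minimum of $\nu$ identifies a closest pair, and the maximum identifies a most isolated subtable. Querying every subtable would take quadratic time, but witnesses let us avoid this.

**Theorem 10** *Under the assumptions of Theorem 9, the following can be found for every shape other than $n\times n$, in total time $O(N^{1+\delta})$ and with probability at least $1-1/N$:*

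*(a) two distinct subtables whose distance is within a constant factor of the minimum for that shape;*

*(b) a subtable whose nearest neighbor distance is within a constant factor of the maximum for that shape.*

*Both factors are $2^{O(\delta^{-2}\log(1/\delta))}$.*

**Proof:** By transposition it suffices to treat shapes $a\times b$ with $b\ge a$. Theorem 9 with $h=2$ gives an estimate $\hat\nu\in[\nu,c_0\nu]$ in time $\tilde O(\Delta^2)$. Set $\hat\nu(Z)=\infty$ and $\Lambda=8kc_0^2$.

Let $r$ range over the powers of two in $[1/2,\,2\Lambda d_{\max}]$. Define $\mathcal F_0,\dots,\mathcal F_3$ by the respective conditions
$$\nu\le r,\qquad\nu\le r/c_0,\qquad\nu\le r/(8kc_0),\qquad\nu\le r/\Lambda .$$
Lemma 5 applies, with the tests $\hat\nu\le r$ and $\hat\nu\le r/(8kc_0)$, and with the single pair $(r/(8kc_0),1)$. Use it for every height $a$, taking $B=a$. The total number of tests and witnesses is
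$$\sum_{a=1}^n\tilde O(N\Delta^2/a)=\tilde O(N\Delta^2).$$
For a subtable $X$ of height $a$ and width at least $a$, the witnesses for $(a,r)$ satisfy
$$\nu(X)>r\ \Longrightarrow\ X\text{ contains a witness}\ \Longrightarrow\ \nu(X)>r/\Lambda.\tag{7}$$
For each $(a,r)$, record a narrowest witness, and a widest subtable of height $a$ that contains no witness. Both are found by sorting and scanning the witnesses in each band of $a$ rows.

For (a), take the smallest $r$ whose recorded witness-free subtable has width at least $b$, and let $X$ be any $a\times b$ part of it. By (7), $\nu(X)\le r$. Let $\nu_{\min}$ be the minimum for this shape. By (7) again, every $r\ge\Lambda\nu_{\min}$ qualifies. So $\nu(X)\le2\Lambda\nu_{\min}$. This includes the case $\nu_{\min}=0$, where $r=1/2$. One further query finds a partner for $X$, losing a factor of $c_0$.

For (b), take the largest $r$ whose narrowest witness has width at most $b$, and extend that witness to an $a\times b$ subtable $X$. Then $\nu(X)>r/\Lambda$. If the maximum $\nu_{\max}$ is positive, (7) shows that the value of $r$ in $[\nu_{\max}/2,\nu_{\max})$ qualifies. So $\nu(X)>\nu_{\max}/(2\Lambda)$. If no $r$ qualifies, then $\nu_{\max}=0$ and any subtable will do. $\square$

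If we ask only for a small description of all nearest neighbors, the factor improves greatly and the restriction on $p$ disappears.

**Theorem 11** *Fix $0<p\le\infty$ and an integer $k\ge2$. Every $n\times n$ table $Z$ of polynomially bounded integers has a list of $\tilde O(N^{1+2/k})$ pairs $(W,W')$ of distinct subtables of equal shape, with the following property. Each subtable $X\ne Z$ lies inside some listed $W$ such that the corresponding part of $W'$ is a $(16k)^{\max(1,1/p)}$-approximate $L_p$ nearest neighbor of $X$.*

**Proof:** Section 4 uses only the properties of $d$ listed in Section 3.1, which hold for every $p$. Construct witnesses as in Theorem 10, using the exact values of $\nu$. Then $c_0=1$, and (7) holds with $\Lambda=8k$.

For each $(a,r)$, list every maximal witness-free subtable of height $a$ and width at least $a$, together with its nearest neighbor. In each band of rows, the number of these subtables is at most one more than the number of witnesses. So the list has size $\tilde O(N\Delta^2)$.

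Suppose $X$ is at least as wide as it is high. Take the least power of two $r\ge\max(1/2,\,8k\nu(X))$. By (7), $X$ is witness-free, so it lies in a listed $W$ with $d(W,W')\le r$. This distance is at most $16k\nu(X)$ if $\nu(X)>0$, and it is zero otherwise. The transposed construction handles the remaining shapes. $\square$

## 7. Conclusion

Similarity search in a table does not require the shape of the region to be chosen in advance. For every fixed $0<p\le2$, an index built in time $N^{1+\delta}$ answers constant-factor nearest neighbor queries for all $\Theta(N^2)$ subtables. It also finds approximately the closest pair and the most isolated region of every shape. The reason is Theorem 4, which holds for arbitrary data and needs no separate treatment of periodic regions.

These results are theoretical, and the factor in Theorem 9 is too large for direct use. We have not determined whether the much smaller factor of Theorem 11 can be achieved with a comparably fast construction. The argument is also specific to two dimensions: the saving of $\theta^2$ from two opposite ends pays for the $\theta^{-2}$ shapes of a rectangle, but not for the $\theta^{-3}$ shapes of a box.
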